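\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=31mm,right=31mm,top=33mm,bottom=20mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\imax}{i_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Ev}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Removing the extra logarithm from gap-dependent regret\\ with feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For stochastic online learning with an undirected feedback graph on $K$ arms, \citet{mehta2023improved} bounded the pseudo-regret of UCB-N over $T$ rounds by $O(\log(KT)(1+\log\alpha)H)$. Here $\alpha$ is the independence number of the graph and $H$ is the largest sum of inverse gaps over an independent set. We give an elimination algorithm whose pseudo-regret is $O(\log(KT)H)$ for every instance and every horizon. Like UCB-N, it is not told the graph and takes $O(K)$ time per round. A variant replaces $H$ by a weighted domination number, which can be smaller by a factor of order $K$. For UCB-N itself, we show that $\alpha$ can be replaced by the largest independence number of a neighborhood.
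\end{abstract}

\section{Introduction}

We study stochastic online learning with undirected feedback graphs \citep{mannor2011bandits,caron2012leveraging}. In this model a graph on the arms specifies which rewards a pull reveals. The two extreme graphs give multi-armed bandits and learning with full information.

Let $G$ be an undirected graph on the arms $[K]=\{1,\ldots,K\}$ with a self-loop at every vertex. We write $a\sim c$ when $a$ and $c$ are neighbors, so that $a\sim a$ always holds. Let $P$ be a distribution on $[0,1]^K$ whose coordinates, which may be dependent, have means $\mu_1,\ldots,\mu_K$. The learner knows neither $P$ nor $G$. Round $t=1,\ldots,T$ proceeds as follows:
\begin{itemize}
\item The learner selects an arm $a_t$.
\item A vector $X_t$ is drawn from $P$ independently of the past, and the learner earns $X_{t,a_t}$.
\item The pairs $(a,X_{t,a})$ with $a\sim a_t$ are revealed.
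\end{itemize}
For the analysis, label the arms so that arm $1$ is optimal, and let $\Delta_a=\mu_1-\mu_a$. We assume that $T\ge2$ and that some gap is positive, and we denote the smallest positive gap by $\Dmin$. There may be many optimal arms. The \emph{pseudo-regret} is
\begin{align*}
\bar R_T:=\E\left[\sum_{t=1}^T\Delta_{a_t}\right].
\end{align*}
Let $\mathcal I(G)$ be the family of independent sets of $G$, let $\alpha$ be the largest size of such a set, and define
\begin{align*}
H:=\max_{I\in\mathcal I(G)}\ \sum_{a\in I:\,\Delta_a>0}\frac1{\Delta_a}.
\end{align*}

\citet{lykouris2020feedback} proved pseudo-regret bounds of order $\log(KT)\log(T)H$ for UCB-N, for its Thompson Sampling counterpart TS-N, and for an elimination algorithm. \citet{mehta2023improved} sharpened their key lemma and obtained the order
\begin{align}
\log(KT)\,(1+\log\alpha)\,H. \label{eqn:old}
\end{align}
He conjectured that the phase-based analysis cannot avoid the factor $\log\alpha$, and left open whether UCB-N and TS-N need it.

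Our main result (Theorem~\ref{thm:main}) is that the learning problem does not need it. We give an algorithm, \emph{coupled elimination} (CE-N), whose pseudo-regret is of order at most
\begin{align}
\log(KT)\,H, \label{eqn:new}
\end{align}
with no further term depending on the graph or the gaps. Neither $\log T$ nor $\log K$ can be dropped from \eqref{eqn:new}: the first is needed under bandit feedback \citep{lai1985asymptotically}, and the second under full information, where $H=1/\Dmin$ \citep{mourtada2019optimality}.

We also improve \eqref{eqn:old} in two other directions. With a different elimination rule, CE-N has pseudo-regret of order at most $\log(KT)D$ (Theorem~\ref{thm:dom}), where
\begin{align}
D:=\min\left\{\sum_{c\in[K]}\frac{z_c}{\max\{\Delta_c,\Dmin\}}\ :\ z\ge0,\ \sum_{c\sim a:\,\mu_c\ge\mu_a}z_c\ge1\text{ for all }a\in[K]\right\}. \label{eqn:D}
\end{align}
This weighted domination number is at most $2H$ when the optimal arm is unique, and on a star it can be of order $H/K$. Finally, for unmodified UCB-N we replace $\alpha$ in \eqref{eqn:old} by the \emph{local independence number} $\sigma$, the largest size of an independent set contained in the neighborhood of one arm (Theorem~\ref{thm:ucb}). We always have $1\le\sigma\le\alpha$, and $\sigma$ is bounded for graphs of bounded degree, line graphs and unit disk graphs.

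To our knowledge, no earlier bound implies \eqref{eqn:new}, even for a learner that knows $G$. The bound of \citet{cohen2016online} needs no knowledge of $G$, but it sums the inverses of the $O(\alpha\log K)$ smallest gaps, whether or not those arms are independent. \citet{rouyer2022near} assume a known graph and obtain a leading term of order $H\log^2T$, along with an adversarial guarantee. Methods based on linear programming \citep{buccapatnam2014stochastic,wu2015online,marinov2022stochastic} also use $G$, and their bounds have additive terms that grow at least linearly in $K$. In particular, \citet{marinov2022stochastic} obtain the order $c^*\log T+d^*\log^2(1/\Dmin)+\gamma K\log K$, where $c^*$ is the optimal asymptotic coefficient, $d^*$ is a finite-time complexity and $\gamma$ is the domination number. That bound is incomparable with ours, since $c^*$ can be much smaller than $H$ and $D$.

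CE-N combines successive elimination \citep{evendar2006action} with the coupled sampling that \citet{grigoriadis1995sublinear} introduced for matrix games and \citet{koufogiannakis2014nearly} developed for packing and covering programs. The product potential in Lemma~\ref{lemma:coupling}, and the cancellation by symmetry that controls it, come from those two papers. Our contribution is to weight the updates by confidence widths and to make the covering pulls account for their own cost. This controls every neighborhood over all scales of gaps at once.

\section{Preliminaries}

Throughout, $L:=\log(2KT^2)>2$, with $\log$ the natural logarithm. Let $\Ev_1$ be the event that, at the start of each of the $T$ rounds, every arm that has been observed $n\ge1$ times has its empirical mean within $\sqrt{L/(2n)}$ of its mean. Whether an arm is observed in a round is decided before the rewards of that round are drawn, so its successive observations are i.i.d. By Hoeffding's inequality and a union bound over arms and values of $n$, for any algorithm,
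\begin{align*}
\Pr(\Ev_1^c)\le2KTe^{-L}=1/T.
\end{align*}

For an integer $\phi\ge1$, let $V_\phi:=\{a:2^{-\phi}<\Delta_a\le2^{-\phi+1}\}$. Let $I_\phi$ be a largest independent subset of $V_\phi$, and let $K_\phi:=|I_\phi|$. The layering argument of \citet{lykouris2020feedback} bounds the regret by a constant multiple of $L$ times
\begin{align}
\sum_\phi K_\phi\cdot2^\phi. \label{eqn:sum}
\end{align}
Each term of \eqref{eqn:sum} is at most $2H$. In the proof of his Lemma 2, \citet{mehta2023improved} bounds the whole sum by $2(\log_2\alpha+3)H$, and this is the source of the extra factor in \eqref{eqn:old}.

We will use the following standard fact several times. \citet[Proposition 1]{rouyer2022near} use it, with arms ordered by estimated gap, to build their exploration set.

\begin{lemma}\label{lemma:greedy}
For any $S\subseteq[K]$ and $f\colon S\to\mathbb R$, there is an independent set $J\subseteq S$ such that every $a\in S$ has a neighbor $c\in J$, possibly itself, with $f(c)\ge f(a)$.
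\end{lemma}

\begin{proof}
Scan $S$ in nonincreasing order of $f$, and add an arm to $J$ whenever it has no neighbor in $J$.
\end{proof}

\section{Improved results}

We first refine the bound on \eqref{eqn:sum}. We then introduce CE-N, whose analysis avoids this sum altogether.

\subsection{A local bound on the sum over phases}

\begin{lemma}\label{lemma:local}
For every graph and all gaps, $\sum_{\phi\ge1}K_\phi\cdot2^\phi\le4(\log_2\sigma+1)H$.
\end{lemma}

\begin{proof}
Let $m:=\lfloor\log_2\sigma\rfloor+1$, so that $2^m-1\ge\sigma$. Give each $a\in I_\phi$ the weight $f(a):=2^\phi\le2/\Delta_a$. Fix a residue class modulo $m$, let $S$ be the union of the sets $I_\phi$ with $\phi$ in that class, and take $J$ from Lemma~\ref{lemma:greedy}.

Since each $I_\phi$ is independent, every $a\in S\setminus J$ has a neighbor $c\in J$ of strictly larger weight. Thus $f(a)=2^{-km}f(c)$ for some $k\ge1$. An arm $c$ has at most $\sigma$ neighbors in each $I_\phi$, and so
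\begin{align*}
\sum_{a\in S}f(a)\le\sum_{c\in J}f(c)\Big(1+\sigma\sum_{k\ge1}2^{-km}\Big)\le2\sum_{c\in J}f(c)\le4H.
\end{align*}
Summing over the $m$ residue classes proves the lemma.
\end{proof}

\subsection{Coupled elimination}

The sum \eqref{eqn:sum} can be much larger than $H$ because the neighbors of an arm $c$ with a small gap can contribute about $1/\Delta_c$ at each of many coarser scales. Pulling $c$ early would reveal all of these neighbors cheaply. CE-N therefore alternates between a \emph{scout}, which is an arm that has rarely been observed, and a \emph{helper}, which is an arm whose neighborhood has been expensive to explore.

Define the confidence width and its partial sums by
\begin{align*}
w(n):=\min\big\{1,\sqrt{L/n}\big\},\qquad\psi(n):=\sum_{k=0}^{n-1}w(k),
\end{align*}
with $w(0)=1$. As $w$ is nonincreasing, $0\le\psi(n)-\int_0^nw(x)\,dx\le1$. The integral equals $n$ if $n\le L$, and it equals $2L/w(n)-L$ otherwise. In both cases,
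\begin{align}
\frac{2L}{w(n)}-2L\le\psi(n)\le\frac{2L}{w(n)}. \label{eqn:psi}
\end{align}

CE-N runs in steps $i=1,\ldots,\imax:=\lceil T/2\rceil$, where step $i$ consists of rounds $2i-1$ and $2i$. If $T$ is odd, we include round $T+1$ in the analysis, which can only increase the regret. At the start of step $i$, let $N_i(a)$ be the number of observations of arm $a$, let $\hat\mu_i(a)$ be their average (zero if there are none), and let $w_i(a):=w(N_i(a))$. The algorithm keeps two sets of arms $A_i,B_i$ and a score $y_i(c)$ for each arm $c$, starting from $A_1=B_1=[K]$ and $y_1\equiv0$. Given a parameter $\lambda\in\{0,1\}$, step $i$ is as follows.
\begin{enumerate}
\item Independently draw a scout $u_i\in A_i$ and a helper $v_i\in B_i$, with
\begin{align*}
\Pr(u_i=a)\propto e^{-\psi(N_i(a))},\qquad\Pr(v_i=c)\propto e^{y_i(c)}.
\end{align*}
\item Pull $u_i$, then pull $v_i$, and record all observations.
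\item For every arm $c$, set
\begin{align}
y_{i+1}(c):=y_i(c)+\tfrac14w_i(u_i)\ind{u_i\sim c}+\lambda\left(\tfrac14w_i(v_i)-w_i(c)\right)\ind{v_i\sim c}. \label{eqn:update}
\end{align}
\item Apply an elimination rule to obtain nonempty sets $A_{i+1}\subseteq A_i$ and $B_{i+1}\subseteq B_i$.
\end{enumerate}
The indicators in \eqref{eqn:update} are revealed by the two pulls. We write
\begin{align*}
r_i:=\max_{a\in A_i}w_i(a),
\end{align*}
which is nonincreasing in $i$ and satisfies $r_1=1$. Our key lemma holds for any elimination rule based on the history.

\begin{lemma}\label{lemma:coupling}
There is an event $\Ev_2$ of probability at least $1-1/T$ on which, for every step $i$,
\begin{align}
r_i\le3w_i(u_i), \label{eqn:scout}
\end{align}
and, for every $c\in B_i$,
\begin{align}
\sum_{j=1}^i\Big(w_j(u_j)\ind{u_j\sim c}+\lambda w_j(v_j)\ind{v_j\sim c}\Big)\le\frac{17L}{r_i}+\frac{8\lambda L}{w_i(c)}. \label{eqn:load}
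\end{align}
\end{lemma}

\begin{proof}
Consider the potential
\begin{align*}
\Phi_i:=\sum_{a\in A_i}\sum_{c\in B_i}\exp\big(y_i(c)-\psi(N_i(a))\big),\qquad\Phi_1=K^2.
\end{align*}

\subsubsection*{The potential is a supermartingale}

Condition on the history $\mathcal F_i$ before step $i$, and let $\pi$ be the conditional law of $(u_i,v_i)$. The $(a,c)$ term of $\Phi_i$ equals $\Phi_i\,\pi(a,c)$. For two pairs of arms, define
\begin{align*}
g(u,v;a,c):=w_i(u)\ind{u\sim c}+\lambda w_i(v)\ind{v\sim c}\in[0,2].
\end{align*}
If $a\sim v_i$, then $a$ is observed in step $i$, and $\psi(N_{i+1}(a))\ge\psi(N_i(a))+w_i(a)$. By \eqref{eqn:update} and the symmetry of $\sim$, the exponent of the $(a,c)$ term therefore increases by at most
\begin{align*}
\tfrac14g(u_i,v_i;a,c)-w_i(a)\ind{a\sim v_i}-\lambda w_i(c)\ind{c\sim v_i}
=\tfrac14g(u_i,v_i;a,c)-g(a,c;u_i,v_i).
\end{align*}
Elimination only removes terms. Hence $\E[\Phi_{i+1}\mid\mathcal F_i]\le\Phi_i\E[e^{Z/4-Z'}]$, where $Z=g(u,v;a,c)$ and $Z'=g(a,c;u,v)$ for independent draws $(u,v)$ and $(a,c)$ from $\pi$. Exchanging the two draws shows that $Z$ and $Z'$ have the same law. Since $(e^{Z/4}-1)(1-e^{-Z'})\ge0$,
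\begin{align*}
\E\big[e^{Z/4-Z'}\big]\le\E\big[e^{Z/4}+e^{-Z'}\big]-1=\E\big[e^{Z/4}+e^{-Z}\big]-1\le1.
\end{align*}
The last inequality holds because $e^{z/4}+e^{-z}$ is convex, equals $2$ at $z=0$, and is less than $2$ at $z=2$.

\subsubsection*{The event $\Ev_2$}

By Ville's maximal inequality, the probability that $\Phi_i>e^{2L}$ for some $i$ is at most $K^2e^{-2L}\le1/(2T)$. Let $\psi_i:=\min_{a\in A_i}\psi(N_i(a))$, and note that $\psi_i\le2L/r_i$ by \eqref{eqn:psi}. An arm with $\psi(N_i(a))>\psi_i+L$ is drawn as the scout with conditional probability at most $e^{-L}$. The probability that such an arm is ever drawn as the scout is thus at most $TKe^{-L}=1/(2T)$. Let $\Ev_2$ be the event that
\begin{align*}
\Phi_i\le e^{2L}\quad\text{and}\quad\psi(N_i(u_i))\le\psi_i+L\qquad\text{for all }i\le\imax.
\end{align*}

\subsubsection*{Putting everything together}

On $\Ev_2$, \eqref{eqn:psi} gives $2L/w_i(u_i)-2L\le2L/r_i+L$. Hence $1/w_i(u_i)\le1/r_i+3/2\le3/r_i$, which is \eqref{eqn:scout}.

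For $c\in B_i$, one of the terms of $\Phi_i$ is $e^{y_i(c)-\psi_i}$, so $y_i(c)\le2L/r_i+2L$. The steps $j<i$ with $v_j\sim c$ have distinct values of $N_j(c)$, all smaller than $N_i(c)$. Therefore
\begin{align*}
\sum_{j<i}w_j(c)\ind{v_j\sim c}\le\psi(N_i(c))\le\frac{2L}{w_i(c)}.
\end{align*}
By \eqref{eqn:update}, the terms with $j<i$ on the left of \eqref{eqn:load} sum to
\begin{align*}
4y_i(c)+4\lambda\sum_{j<i}w_j(c)\ind{v_j\sim c}\le\frac{8L}{r_i}+8L+\frac{8\lambda L}{w_i(c)}.
\end{align*}
The term with $j=i$ is at most $2\le L$. Since $r_i\le1$, \eqref{eqn:load} follows.
\end{proof}

We now give two elimination rules. Both use the largest lower confidence bound
\begin{align*}
\theta_i:=\max_{b\in[K]}\big(\hat\mu_i(b)-w_i(b)\big).
\end{align*}
On $\Ev_1$, for all steps $i$ and arms $a$,
\begin{align}
|\hat\mu_i(a)-\mu_a|\le w_i(a)\qquad\text{and}\qquad\mu_1-2w_i(1)\le\theta_i\le\mu_1. \label{eqn:conf}
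\end{align}
If a rule would make a set empty, that set is left unchanged. This will not happen on the events we consider, because arm $1$ will pass every test.

\subsection{Removing the extra logarithm}

A helper may be observed far more often than any optimal arm, and so it may survive comparison with $\theta_i$ long after its own mean is known accurately. To control the cost of such helpers, we also compare each arm with the average reward of the recent scouts. For $i\ge2$, let $W_i$ be the set of integers $j$ with $i/2\le j<i$, let $m_i:=|W_i|=\lfloor i/2\rfloor$, and define
\begin{align*}
\bar X_i:=\frac1{m_i}\sum_{j\in W_i}X_{2j-1,u_j},\qquad\bar\Delta_i:=\frac1{m_i}\sum_{j\in W_i}\Delta_{u_j}.
\end{align*}
We also set $\bar\Delta_1:=0$.

\paragraph{Rule I.} Take $\lambda=1$ and, for $i\ge2$,
\begin{align*}
A_i=B_i:=\Big\{a\in A_{i-1}:\ \hat\mu_i(a)+w_i(a)\ge\max\big\{\theta_i,\ \bar X_i-w(m_i)\big\}\Big\}.
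\end{align*}

For $\varepsilon\ge0$, define $H_\varepsilon$ like $H$, but summing only over arms with $\Delta_a>\varepsilon$. Thus $H_0=H$.

\begin{lemma}\label{lemma:main}
Under Rule I, with probability at least $1-3/T$, for all $\varepsilon\ge0$,
\begin{align*}
\sum_{t=1}^T\Delta_{a_t}\le10^4LH_\varepsilon+6\varepsilon T.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Ev_3$ be the event that $|\bar X_i-(\mu_1-\bar\Delta_i)|\le w(m_i)$ for all $2\le i\le\imax$. The variables $X_{2j-1,u_j}-\mu_{u_j}$ are martingale differences, each lying in an interval of length one that is determined before the reward is drawn. Their averages are at most $1$ in absolute value, and the windows $W_i$ are deterministic. The Azuma--Hoeffding inequality therefore gives $\Pr(\Ev_3^c)\le2Te^{-2L}\le1/T$. From now on, assume $\Ev_1\cap\Ev_2\cap\Ev_3$.

\subsubsection*{Gaps of surviving arms}

Both thresholds in Rule I are at most $\mu_1$. So arm $1$ is never eliminated, and $w_i(1)\le r_i$. We claim that every $a\in A_i$ satisfies
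\begin{align}
\Delta_a\le4r_i\qquad\text{and}\qquad\Delta_a\le6w_i(a)+\bar\Delta_i. \label{eqn:gaps}
\end{align}
This is trivial for $i=1$. For $i\ge2$, the first threshold and \eqref{eqn:conf} give $\mu_a+2w_i(a)\ge\mu_1-2r_i$, which implies the first inequality. The second threshold gives $\mu_a+2w_i(a)\ge\mu_1-\bar\Delta_i-2w(m_i)$. As $N_i(a)\le2(i-1)\le4m_i$, we have $w(m_i)\le2w_i(a)$, which implies the second.

Call arm $a$ \emph{open} at step $i$ if $a\in A_i$ and $\varepsilon<\Delta_a\le12w_i(a)$. Call a pull open if its arm is open at that step. We treat the open pulls and the remaining pulls separately.

\subsubsection*{Sum over open pulls}

Let $Q$ be the sum of the gaps of all open pulls. The sets $A_i$ and the widths are nonincreasing, so each arm with $\Delta_a>\varepsilon$ is open exactly at steps $1,\ldots,\tau_a$, for some $1\le\tau_a\le\imax$. Apply Lemma~\ref{lemma:greedy} to these arms with $f(a)=\tau_a$ to obtain an independent set $J$. This set depends on the whole run, which is harmless because \eqref{eqn:load} holds for all steps and arms simultaneously.

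If $a$ is open at step $j$, it has a neighbor $c\in J$ with $\tau_c\ge\tau_a\ge j$. Hence
\begin{align*}
Q\le12\sum_{c\in J}\ \sum_{j=1}^{\tau_c}\Big(w_j(u_j)\ind{u_j\sim c}+w_j(v_j)\ind{v_j\sim c}\Big).
\end{align*}
Fix $c\in J$ and let $i=\tau_c$. Since $c$ is open at step $i$, we have $c\in B_i$ and $1/w_i(c)\le12/\Delta_c$. Also $1/r_i\le4/\Delta_c$ by \eqref{eqn:gaps}. By \eqref{eqn:load}, the inner sum is at most $(17\cdot4+8\cdot12)L/\Delta_c=164L/\Delta_c$. Therefore
\begin{align}
Q\le1968L\sum_{c\in J}\frac1{\Delta_c}\le1968LH_\varepsilon. \label{eqn:Q}
\end{align}

\subsubsection*{Sum over the remaining pulls}

By \eqref{eqn:gaps} and \eqref{eqn:scout}, every scout satisfies $\Delta_{u_i}\le4r_i\le12w_i(u_i)$. So a scout that is not open has gap at most $\varepsilon$.

A helper that is not open either has gap at most $\varepsilon$ or satisfies $6w_i(v_i)<\Delta_{v_i}/2$. In the latter case \eqref{eqn:gaps} gives $\Delta_{v_i}\le2\bar\Delta_i$. An index $j$ belongs to $W_i$ only for the $j$ values $i=j+1,\ldots,2j$, and each of these has $m_i\ge j/2$. Consequently,
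\begin{align}
\sum_{i=1}^{\imax}2\bar\Delta_i\le4\sum_{j=1}^{\imax}\Delta_{u_j}. \label{eqn:window}
\end{align}

\subsubsection*{Putting everything together}

Write $Q=Q_u+Q_v$ for the contributions of scouts and helpers. By the preceding two paragraphs,
\begin{align*}
\sum_i\Delta_{u_i}\le Q_u+\varepsilon\imax,\qquad
\sum_i\Delta_{v_i}\le Q_v+\varepsilon\imax+4\sum_i\Delta_{u_i},
\end{align*}
where the last term comes from \eqref{eqn:window}. The total is at most $5Q+6\varepsilon\imax$, and \eqref{eqn:Q} completes the proof.
\end{proof}

\subsection{From independence to domination}

The second rule keeps an arm available as a helper for some time after it has been ruled out as a scout.

\paragraph{Rule II.} Take $\lambda=0$ and, for $i\ge2$,
\begin{align*}
A_i&:=\big\{a\in A_{i-1}:\ \hat\mu_i(a)+2w_i(a)\ge\theta_i\big\},\\
B_i&:=\big\{c\in B_{i-1}:\ \hat\mu_i(c)-w_i(c)\ge\theta_i-15r_i\big\}.
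\end{align*}

\begin{lemma}\label{lemma:dom}
Under Rule II, with probability at least $1-2/T$, we have $\sum_{t=1}^T\Delta_{a_t}\le2\cdot10^4LD$.
\end{lemma}

\begin{proof}
Assume $\Ev_1\cap\Ev_2$. By \eqref{eqn:conf}, arm $1$ belongs to every $A_i$, and so $\mu_1-2r_i\le\theta_i\le\mu_1$. We claim that, for every step $i$ and arm $c$,
\begin{align}
c\in A_i\quad\Longrightarrow\quad\Delta_c\le5r_i\quad\Longrightarrow\quad c\in B_i\quad\Longrightarrow\quad\Delta_c\le17r_i. \label{eqn:chain}
\end{align}
All four statements hold when $i=1$, so let $i\ge2$. The first implication follows from $\mu_c+3w_i(c)\ge\theta_i\ge\mu_1-2r_i$.

For the second, suppose that $\Delta_c\le5r_i$ and let $2\le j\le i$, so that $\Delta_c\le5r_j$. If $c\in A_j$, then $w_j(c)\le r_j$. Otherwise $c$ failed the test defining $A_k$ for some $k\le j$. Then $\mu_c+w_k(c)<\theta_k\le\mu_1$, and so $w_j(c)\le w_k(c)<\Delta_c$. In both cases $w_j(c)\le5r_j$, whence
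\begin{align*}
\hat\mu_j(c)-w_j(c)\ge\mu_1-\Delta_c-2w_j(c)\ge\theta_j-15r_j.
\end{align*}
Thus $c$ passes the tests defining $B_2,\ldots,B_i$. In particular, arm $1$ always passes them. The third implication now follows from $\mu_c\ge\hat\mu_i(c)-w_i(c)\ge\theta_i-15r_i\ge\mu_1-17r_i$.

Let $M$ be the set of steps with $17r_i\ge\Dmin$. By \eqref{eqn:chain}, a step outside $M$ pulls only optimal arms. By \eqref{eqn:chain} and \eqref{eqn:scout}, every step has $\Delta_{u_i}+\Delta_{v_i}\le22r_i\le66w_i(u_i)$. Let $z$ attain the minimum in \eqref{eqn:D}, and let $M_c:=\{i\in M:u_i\sim c,\ \mu_c\ge\mu_{u_i}\}$. The constraints on $z$ give
\begin{align*}
\sum_{t=1}^T\Delta_{a_t}\le66\sum_{i\in M}w_i(u_i)\le66\sum_{c\in[K]}z_c\sum_{i\in M_c}w_i(u_i).
\end{align*}
Suppose that $M_c$ is nonempty, and let $k$ be its last element. Then $\Delta_c\le\Delta_{u_k}\le5r_k$, so $c\in B_k$ and $\max\{\Delta_c,\Dmin\}\le17r_k$. By \eqref{eqn:load}, the inner sum is at most $17L/r_k\le289L/\max\{\Delta_c,\Dmin\}$. Finally, $66\cdot289\le2\cdot10^4$.
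\end{proof}

\section{Discussion}

We now collect the regret bounds. The regret of a run is at most $T$, so an event of probability $k/T$ adds at most $k$ to its expectation. Taking $\varepsilon=0$ in Lemma~\ref{lemma:main} gives our main result.

\begin{theorem}\label{thm:main}
For every undirected feedback graph with self-loops, every reward distribution on $[0,1]^K$ and every $T\ge2$, CE-N with Rule I satisfies
\begin{align*}
\bar R_T\le10^4\log(2KT^2)\max_{I\in\mathcal I(G)}\ \sum_{a\in I:\,\Delta_a>0}\frac1{\Delta_a}+3.
\end{align*}
\end{theorem}

Using instead $H_\varepsilon\le\alpha/\varepsilon$ with $\varepsilon=100\sqrt{\alpha L/(6T)}$, we see that the same algorithm also avoids the factor $\sqrt{\log\alpha}$ in the gap-independent bound of \citet[Corollary 1]{mehta2023improved}.

\begin{corollary}
CE-N with Rule I satisfies $\bar R_T\le500\sqrt{\alpha T\log(2KT^2)}+3$.
\end{corollary}

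Lemma~\ref{lemma:dom} gives the domination bound.

\begin{theorem}\label{thm:dom}
In the setting of Theorem~\ref{thm:main}, CE-N with Rule II satisfies
\begin{align*}
\bar R_T\le2\cdot10^4\log(2KT^2)\,D+2.
\end{align*}
\end{theorem}

To compare $D$ with $H$, apply Lemma~\ref{lemma:greedy} with $S=[K]$ and $f(a)=\mu_a$. The indicator of $J$ is feasible in \eqref{eqn:D}, so $D\le H+1/\Dmin\le2H$ when the optimal arm is unique. On the other hand, consider a star with $K\ge3$ arms in which one leaf is optimal and all other arms have gap $\Delta$. There $H=(K-2)/\Delta$, whereas the center and the optimal leaf show that $D\le2/\Delta$. With many optimal arms $D$ can be much larger than $H$, so neither theorem contains the other.

Lemma~\ref{lemma:local} gives the improvement for UCB-N. With confidence parameter $\delta=1/T$, this algorithm pulls an arm maximizing its empirical mean plus $\sqrt{L/(2n)}$, where $n$ is its number of observations and unobserved arms come first.

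\begin{theorem}\label{thm:ucb}
In the setting of Theorem~\ref{thm:main}, UCB-N with $\delta=1/T$ satisfies
\begin{align*}
\bar R_T\le17\log(2KT^2)\,(\log_2\sigma+1)\,H+1.
\end{align*}
\end{theorem}

\begin{proof}
We repeat the layering argument of \citet{lykouris2020feedback}. In time order, put each pull in the lowest of the layers $1,2,\ldots$ that contains no pull of a neighbor of its arm. The arms in a layer are then distinct and independent, and an arm put in layer $k$ has already been observed at least $k-1$ times.

On $\Ev_1$, an arm $a\in V_\phi$ with $n$ observations is pulled only if $n\le2L/\Delta_a^2<2L\cdot4^\phi$. So the arms of $V_\phi$ are pulled at most $(2L\cdot4^\phi+1)K_\phi$ times in total. Since $L\ge2$ and $\phi\ge1$, these pulls cost at most
\begin{align*}
(2L\cdot4^\phi+1)K_\phi\cdot2^{-\phi+1}\le\tfrac{17}4LK_\phi\cdot2^\phi.
\end{align*}
Sum over $\phi$ using Lemma~\ref{lemma:local}, and add $T\Pr(\Ev_1^c)\le1$.
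\end{proof}

Lemma~\ref{lemma:local} does not depend on the algorithm. It can therefore also take the place of Mehta's bound on \eqref{eqn:sum} in the analysis of TS-N \citep[Theorem 12]{lykouris2020feedback}.

Under either rule, CE-N needs $O(K)$ arithmetic operations per round, since $\psi$ and the window sums can be updated incrementally. Knowledge of $T$ can be removed by restarting on blocks of lengths $K,K^2,K^4,\ldots$. The last block started has length at most $\max\{K,T^2\}$, so the values of $L$ over all blocks sum to $O(\log(KT))$. As $H,D\ge1$, Theorems~\ref{thm:main} and~\ref{thm:dom} then hold at all horizons simultaneously, up to constant factors. The constants in these two theorems are large, and we have not tried to optimize them. The proof of Lemma~\ref{lemma:coupling} relies on the symmetry of $G$, and we leave directed graphs open.

\begin{thebibliography}{14}

\bibitem[Buccapatnam et~al.(2014)]{buccapatnam2014stochastic}
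Swapna Buccapatnam, Atilla Eryilmaz, and Ness~B. Shroff.
\newblock Stochastic bandits with side observations on networks.
\newblock In \emph{ACM SIGMETRICS}, 2014.

\bibitem[Caron et~al.(2012)]{caron2012leveraging}
St\'ephane Caron, Branislav Kveton, Marc Lelarge, and Smriti Bhagat.
\newblock Leveraging side observations in stochastic bandits.
\newblock In \emph{Uncertainty in Artificial Intelligence}, 2012.

\bibitem[Cohen et~al.(2016)]{cohen2016online}
Alon Cohen, Tamir Hazan, and Tomer Koren.
\newblock Online learning with feedback graphs without the graphs.
\newblock In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Even-Dar et~al.(2006)]{evendar2006action}
Eyal Even-Dar, Shie Mannor, and Yishay Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\newblock \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

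\bibitem[Grigoriadis and Khachiyan(1995)]{grigoriadis1995sublinear}
Michael~D. Grigoriadis and Leonid~G. Khachiyan.
\newblock A sublinear-time randomized approximation algorithm for matrix games.
\newblock \emph{Operations Research Letters}, 18(2):53--58, 1995.

\bibitem[Koufogiannakis and Young(2014)]{koufogiannakis2014nearly}
Christos Koufogiannakis and Neal~E. Young.
\newblock A nearly linear-time {PTAS} for explicit fractional packing and covering linear programs.
\newblock \emph{Algorithmica}, 70(4):648--674, 2014.

\bibitem[Lai and Robbins(1985)]{lai1985asymptotically}
Tze~Leung Lai and Herbert Robbins.
\newblock Asymptotically efficient adaptive allocation rules.
\newblock \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Lykouris et~al.(2020)]{lykouris2020feedback}
Thodoris Lykouris, \'Eva Tardos, and Drishti Wali.
\newblock Feedback graph regret bounds for {T}hompson {S}ampling and {UCB}.
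\newblock In \emph{Algorithmic Learning Theory}, pages 592--614, 2020.

\bibitem[Mannor and Shamir(2011)]{mannor2011bandits}
Shie Mannor and Ohad Shamir.
\newblock From bandits to experts: On the value of side-observations.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Marinov et~al.(2022)]{marinov2022stochastic}
Teodor~V. Marinov, Mehryar Mohri, and Julian Zimmert.
\newblock Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Mehta(2023)]{mehta2023improved}
Nishant~A. Mehta.
\newblock An improved regret analysis for {UCB-N} and {TS-N}.
\newblock arXiv preprint, May 2023.

\bibitem[Mourtada and Ga\"iffas(2019)]{mourtada2019optimality}
Jaouad Mourtada and St\'ephane Ga\"iffas.
\newblock On the optimality of the {H}edge algorithm in the stochastic regime.
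\newblock \emph{Journal of Machine Learning Research}, 20(83):1--28, 2019.

\bibitem[Rouyer et~al.(2022)]{rouyer2022near}
Chlo\'e Rouyer, Dirk van~der Hoeven, Nicol\`o Cesa-Bianchi, and Yevgeny Seldin.
\newblock A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Wu et~al.(2015)]{wu2015online}
Yifan Wu, Andr\'as Gy\"orgy, and Csaba Szepesv\'ari.
\newblock Online learning with {G}aussian payoffs and side observations.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2015.

\end{thebibliography}

\end{document}
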